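# A polynomial approximation theorem for Lipschitz pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, on a compact convex subset of $\mathbb R^n$, every continuous pseudomonotone map is a uniform limit of maps that are both strongly pseudomonotone and pseudo-co-coercive. If the map is Lipschitz continuous, or Hölder continuous with exponent larger than $1/2$, the approximating maps can be taken polynomial.

*Keywords:* Variational inequalities; Generalized monotonicity; Regularization; Polynomial approximation

## 1. Introduction

Algorithms for pseudomonotone variational inequalities are often analyzed under a strengthened form of pseudomonotonicity, but it does not seem to have been asked how much generality is lost in this way. For instance, Goffin, Marcotte and Zhu [7] prove the convergence of their analytic center method for pseudomonotone⁺ maps (see [5, 9] for weaker conditions), and bound its complexity for Lipschitz pseudo-co-coercive maps. Is every pseudomonotone map close to one of these?

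A monotone map can be mollified, and then made strongly monotone by adding a multiple of the identity. Both steps rely on the convexity of the class of monotone maps, and the second is known to destroy pseudomonotonicity [16]. For gradients one can work with sublevel sets instead, as Kannai [10] and Mas-Colell [13] do to approximate convex preferences (see [1] for smooth nontransitive preferences). However, a pseudomonotone map need not be a multiple of a gradient [6], and we know of no approximation theorem for the whole class.

In this paper, we answer the question on compact convex subsets of $\mathbb R^n$. Every continuous pseudomonotone map is a uniform limit of strongly pseudomonotone, pseudo-co-coercive maps, and strict pseudomonotonicity is therefore generic. If the modulus of continuity of the map is $o(\sqrt\delta)$, the approximating maps can be taken polynomial. In particular, the maps covered by the complexity theorem of [7] are dense among Lipschitz pseudomonotone maps. We do not know whether the restriction on the modulus is needed for the polynomial statement.

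The construction moves the cutting planes of the map, first along their normals and then along the rays issued from a solution. For gradients, the first step is minimization over a ball, which appears in [8, 15]. The smoothing step borrows the kinetic formulation of conservation laws [12] and the commutator estimate of [3].

Section 2 fixes the terminology; Section 3 proves the two approximation theorems; Section 4 discusses their hypotheses.

## 2. Notation and definitions

Throughout, $C\subset\mathbb R^n$ is compact and convex, with nonempty interior until Section 4, and $F:C\to\mathbb R^n$ is continuous. We write $B(z,r)$ for a closed ball, $B=B(0,1)$, $C_t=C+tB$, and $\hat z=z/\|z\|$, with $\hat 0=0$. The modulus of continuity of $F$ is denoted by $\omega$, and $\|\cdot\|_\infty$ is the uniform norm on $C$.

The problem $\mathrm{VI}(F,C)$ asks for $x^*\in C$ such that $F(x^*)^T(x-x^*)\ge0$ for all $x\in C$. It always has a solution [11].

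Consider the pairs $x,y\in C$ such that $F(x)^T(y-x)\ge0$. The map $F$ is

- *pseudomonotone* if they all satisfy $F(y)^T(y-x)\ge0$;
- *pseudomonotone⁺* if, in addition, equality forces $F(x)=F(y)$;
- *strictly pseudomonotone* if they satisfy $F(y)^T(y-x)>0$ whenever $x\neq y$;
- *strongly pseudomonotone* if they satisfy $F(y)^T(y-x)\ge\beta\|y-x\|^2$ for some fixed $\beta>0$;
- *pseudo-co-coercive* if they satisfy $F(y)^T(y-x)\ge\alpha\|F(y)-F(x)\|^2$ for some fixed $\alpha>0$.

See [7, 17] for these classes. Strictly pseudomonotone maps are pseudomonotone⁺, and Lipschitz strongly pseudomonotone maps are pseudo-co-coercive. If $F$ is pseudomonotone, the solution set is compact and convex, and every solution $x^*$ satisfies
$$F(x)^T(x-x^*)\ge0\qquad\forall x\in C. \tag{1}$$

At an interior point of differentiability, pseudomonotonicity requires $h^TDF(x)h\ge0$ whenever $F(x)^Th=0$. This shows that Tikhonov regularization can fail even when it is centered at a solution. Let $C=[0,1]^2$ and $F(x)=(0,\zeta(x_2))$, where $\zeta(t)=t^2(2+\sin(1/t))$ and $\zeta(0)=0$. This map is Lipschitz and pseudomonotone, and the origin is a solution. At $x=(1/2,t)$ with $t=1/(2\pi j)$, the vector $h=(\zeta(t)+\varepsilon t,-\varepsilon/2)$ is orthogonal to $F(x)+\varepsilon x$, and
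$$h^T(DF(x)+\varepsilon I)h\to\varepsilon^2(\varepsilon-1)/4\qquad (j\to\infty).$$
Hence $F+\varepsilon I$ is not pseudomonotone for any $\varepsilon\in(0,1)$.

## 3. An approximation scheme based on balls and radial maps

Let $F$ be pseudomonotone. Given an interior point $x_c$ of $C$ and $t>1$, the map $x\mapsto F(x_c+(x-x_c)/t)$ is pseudomonotone on a dilate of $C$. Its modulus of continuity is at most $\omega$, and it tends to $F$ uniformly on $C$ as $t\to1$. We may therefore assume that $F$ is continuous and pseudomonotone on a compact convex set $K$ whose interior contains $C_{4\rho}$, for some $\rho>0$. From now on, $\omega$ refers to $K$.

Let $S$ be the solution set of $\mathrm{VI}(F,K)$. An interior point of $K$ belongs to $S$ if and only if it is a zero of $F$. We place the origin at a point of $S$, set $R=\max_{z\in K}\|z\|$, and fix $r\in(0,\rho]$.

For $z\in C_{3\rho}$, let $x(z)$ be the point of least norm of $S\cap B(z,r)$ if this set is nonempty, and a solution of $\mathrm{VI}(F,B(z,r))$ otherwise. Define
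$$a(z)=\frac{z-x(z)}{r}.$$
We abbreviate $x(z),a(z),x(z'),a(z')$ to $x,a,x',a'$.

**Lemma 1.** *The following hold on $C_{3\rho}$.*

(i) *$a=z/r$ if $\|z\|\le r$, and $\|a\|=1$ if $\|z\|\ge r$. In both cases $F(x)=\|F(x)\|a$.*

(ii) *$a^Tz\ge r\|a\|^2$. If $B(z,r)$ misses $S$, then $a^T(z-s)\ge r$ for all $s\in S$.*

(iii) *Any two points can be labeled $z,z'$ so that $\|a\|\ge\|a'\|$ and*
$$a^T(z-z')\ge\frac r2\|a-a'\|^2. \tag{2}$$

**Proof.** (i) If $B(z,r)$ misses $S$, then $F$ has no zero in this ball. Hence $x$ lies on its boundary, and $F(x)$ is a positive multiple of $z-x$. If the ball meets $S$, then $F(x)=0$. In this case $x=0$ if $\|z\|\le r$. If $\|z\|>r$, then $x$ lies on the boundary of the ball, since otherwise $(1-t)x$ would be a shorter point of $S\cap B(z,r)$ for small $t>0$.

(ii) We have $a^T(z-s)=r\|a\|^2+a^T(x-s)$. If the ball misses $S$, the last term is nonnegative by (1). If the ball meets $S$, then $a^Tx\ge0$, since otherwise $(1-t)x$ would again lie in $S\cap B(z,r)$ for small $t>0$.

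(iii) It suffices to find a labeling with $\|a\|\ge\|a'\|$ and $a^T(x-x')\ge0$, since then
$$a^T(z-z')\ge r\,a^T(a-a')\ge\frac r2\|a-a'\|^2 .$$
If one of the points has norm less than $r$, let $z'$ be the shorter one. Then $x'=0$, and $a^Tx\ge 0$ by (ii).

Otherwise $\|a\|=\|a'\|=1$. Suppose that both labelings fail, that is,
$$a^T(x'-x)>0,\qquad a'^T(x-x')>0 .$$
By (i), $F(x)^T(x'-x)\ge0$, hence $F(x')^T(x'-x)\ge0$, and this forces $F(x')=0$. Likewise $F(x)=0$, so that $x,x'\in S$. For small $t>0$, the point $x+t(x'-x)$ lies in $S\cap B(z,r)$, whence $x^T(x'-x)\ge0$. By symmetry, $x'^T(x-x')\ge0$. Adding these inequalities gives $x=x'$, a contradiction. □

By (2), the map $a$ is pseudomonotone and satisfies $\|a-a'\|^2\le2\|z-z'\|/r$. By (i),
$$\big\|F(z)-\|F(z)\|\,a(z)\big\|\le2\omega(r). \tag{3}$$
The cutting planes of $a$ may still contain segments along which $a$ is constant. A radial change of variables removes them.

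**Theorem 1.** *Let $F$ be continuous and pseudomonotone on $C$, and let $\varepsilon>0$. There exist a continuous map $G$ and a number $\kappa>0$ such that $\|G-F\|_\infty\le\varepsilon$ and, for all $w,w'\in C$,*
$$\max\{G(w)^T(w-w'),\,G(w')^T(w'-w)\}\ge\kappa\big(\|w-w'\|^2+\|G(w)-G(w')\|^2\big). \tag{4}$$
*In particular, $G$ is strongly pseudomonotone and pseudo-co-coercive on $C$.*

**Proof.** Let $\eta>0$ be small. Each $w\in C$ can be written uniquely as $w=z/(1+\eta\|z\|)$, and $z\in C_\rho$. Set
$$V(w)=a(z)+\eta\,(a(z)^Tz)\,\hat z .$$
Take $w,w'\in C$, with $z,z'$ labeled as in Lemma 1(iii). Since $V(w)^Tw=a^Tz$, we have
$$(1+\eta\|z'\|)\,V(w)^T(w-w')=D+\eta E, \tag{5}$$
where
$$D=a^T(z-z')\ge\frac r2\|a-a'\|^2,\qquad E=(a^Tz)\big(\|z'\|-\hat z^Tz'\big)\ge0 .$$

We claim that $\|z-z'\|^2$ is at most a constant multiple of $D+E$. If both points lie in $rB$, this follows from $z-z'=r(a-a')$. Otherwise $\|a\|=1$ and $a^Tz\ge r$. Write $z'=t\hat z+y$ with $y\perp z$. Then
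$$\|y\|^2=(\|z'\|-t)(\|z'\|+t)\le 2RE/r .$$
Moreover, $D=(\|z\|-t)\,a^T\hat z-a^Ty$ and $a^T\hat z\ge r/R$, so that
$$\big|\|z\|-t\big|\le (R/r)(D+\|y\|).$$
Since $0\le D\le2R$, the claim follows.

Thus, by (5), $V(w)^T(w-w')$ is at least a positive multiple of $\|z-z'\|^2+\|a-a'\|^2$. Let $f$ be a Lipschitz function such that $\|F\|<f\le\|F\|+r$, and set $G=fV$. Both $w$ and $G(w)$ are Lipschitz functions of the pair $(z,a)$, and $\min_C f>0$. This proves (4).

As $\eta\to0$, $V$ tends to $a$ uniformly on $C$. By (3), $\|G-F\|_\infty\le2\omega(r)+r+o(1)$, which is less than $\varepsilon$ if first $r$ and then $\eta$ are chosen small. □

**Corollary 1.** *Let $\mathcal P$ be the uniform closure of the set of continuous pseudomonotone maps on $C$. The continuous strictly pseudomonotone maps form a dense $G_\delta$ subset of the complete metric space $\mathcal P$.*

**Proof.** Let $\mathcal O_j$ be the set of $G\in\mathcal P$ for which the left-hand side of (4) is positive whenever $\|w-w'\|\ge1/j$. This set is open by compactness. The intersection $\bigcap_j\mathcal O_j$ consists exactly of the continuous strictly pseudomonotone maps, and it is dense by Theorem 1. □

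We now turn to polynomial approximation, for which we need some regularity.

**Assumption 1.** $\omega(\delta)=o(\sqrt\delta)$ as $\delta\to0$.

Let $T=S+rB$, and let $\gamma$ be the gauge of $T$. The ball $B(z,r)$ misses $S$ exactly when $\gamma(z)>1$. Fix a smooth probability density $\varphi$ with compact support in the open unit ball, and set $\varphi_\delta(y)=\delta^{-n}\varphi(y/\delta)$ and $a_\delta=a*\varphi_\delta$.

The proof requires three more lemmas. The first shows that, outside $T$, mollification almost preserves pseudomonotonicity.

**Lemma 2.** *Let Assumption 1 hold, let $Z$ be a compact subset of $C_{2\rho}\setminus T$, and let $\tau>0$. For all sufficiently small $\delta$,*
$$h^TDa_\delta(z)h\ge-\tau\|h\|^2\qquad\text{whenever } z\in Z\text{ and }a_\delta(z)^Th=0 .$$

**Proof.** We first show that $a$ has modulus of continuity $o(\sqrt\delta)$ on a compact neighborhood $Z'\subset C_{3\rho}\setminus T$ of $Z$. On $Z'$, the continuous function $\|F(x(z))\|$ is bounded away from zero. Let $z,z'\in Z'$ with $\|z-z'\|\le\delta$. By (2), $a'-a$ and $x'-x$ are $O(\sqrt\delta)$. Consequently,
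$$a^T(x'-x)=a^T(z'-z)+\frac r2\|a-a'\|^2=O(\delta).$$
The point $y=x'-(a^T(x'-x))a$ is therefore within $O(\delta)$ of $x'$, and lies in $K$ for small $\delta$. Since $F(x)^T(y-x)=0$, we have $F(y)^T(y-x)\ge0$, and so
$$\|F(x')\|\,(a'-a)^T(y-x)=F(x')^T(y-x)\ge-\omega(\|y-x'\|)\,\|y-x\|=-o(\delta).$$
As $(a'-a)^T(x'-y)=O(\delta^{3/2})$, we obtain
$$r\|a'-a\|^2=(a'-a)^T(z'-z)-(a'-a)^T(x'-x)\le o(\delta).$$

Now fix $z\in Z$. Let $\Delta$ be the diameter of $a(B(z,\delta))$. Then $\Delta=o(\sqrt\delta)$ uniformly in $z$, and we may assume $\Delta\le1/2$. Let $e=a_\delta(z)/\|a_\delta(z)\|$, and let $h$ be a unit vector orthogonal to $e$. On $B(z,\delta)$ we have $\|a-e\|\le2\Delta$ and $a^Te\ge1-2\Delta^2\ge1/2$. Hence the function $q=a^Th/a^Te$ satisfies
$$|q|\le4\Delta,\qquad |q-a^Th|\le4\Delta^2 .$$

For $t\in\mathbb R$, the inequality $q\ge t$ is equivalent to $a^T(h-te)\ge0$. Since $a$ is pseudomonotone, the indicator function of $\{q\ge t\}$ is nondecreasing in the direction $h-te$ within the ball. Therefore
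$$\int \mathbf 1_{\{q(y)\ge t\}}\,(h-te)^T\nabla\varphi_\delta(z-y)\,dy\ge0 .$$
Integrating over $t\in[-4\Delta,4\Delta]$ and using $\int\nabla\varphi_\delta=0$, we get
$$\int q(y)\,h^T\nabla\varphi_\delta(z-y)\,dy\ \ge\ \frac12\int q(y)^2\,e^T\nabla\varphi_\delta(z-y)\,dy\ \ge\ -\frac{8\Delta^2}{\delta}\|\nabla\varphi\|_{L^1}.$$
If $q$ is replaced by $a^Th$, the left-hand side becomes $h^TDa_\delta(z)h$. This quantity is thus at least $-12\|\nabla\varphi\|_{L^1}\Delta^2/\delta$, which tends to zero. □

Near $T$ the previous argument breaks down, because $F(x(z))$ tends to zero. There, however, the cutting planes of $a$ are almost tangent to $T$.

**Lemma 3.** *The gradient $\nabla\gamma$ is locally Lipschitz on $\mathbb R^n\setminus\{0\}$. There are constants $M_1,M_2>0$ such that $0\preceq\nabla^2\gamma(z)\preceq M_1I/\|z\|$ almost everywhere, and*
$$\Big\|\nabla\gamma(z)-\gamma(z)\frac{a(z)}{a(z)^Tz}\Big\|^2\le M_2\,(\gamma(z)-1)\qquad\forall z\in C_{3\rho}\setminus T. \tag{6}$$

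**Proof.** Let $z_0=z/\gamma(z)$, and let $s$ be the projection of $z_0$ onto $S$. The unique outer unit normal to $T$ at $z_0$ is $\nu=(z_0-s)/r$. It is a Lipschitz function of $z_0$, and $\nu^Tz_0\ge r$. The first two statements now follow from the formula $\nabla\gamma(z)=\nu/(\nu^Tz_0)$ and from the convexity and homogeneity of $\gamma$.

For $z\in C_{3\rho}\setminus T$, Lemma 1(ii) gives $r\,a^T\nu\ge r-\|z-z_0\|$, so that
$$\|a-\nu\|^2\le2\|z-z_0\|/r\le 2R(\gamma(z)-1)/r .$$
The vector in (6) equals $\nu/(\nu^Tz_0)-a/(a^Tz_0)$. Since $a^Tz_0\ge r/\gamma(z)\ge r^2/R$, its norm is at most a constant multiple of $\|a-\nu\|$. □

The last lemma rests on a uniform version of the usual first-order criterion (cf. [4]), written in a form that survives averaging.

**Lemma 4.** *Let $G$ be Lipschitz on $C_\rho$, and suppose that, for some $\kappa,\Lambda>0$ and almost every $w\in C_\rho$,*
$$h^TDG(w)h+\Lambda\,(G(w)^Th)^2\ge\kappa\|h\|^2\qquad\forall h\in\mathbb R^n. \tag{7}$$
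*Then $G$ is a uniform limit on $C$ of polynomial maps that satisfy (7) on $C$ with $\kappa/2$ in place of $\kappa$. These maps are strongly pseudomonotone and pseudo-co-coercive on $C$.*

**Proof.** Convolve (7) with $\varphi_\delta$. Since $(GG^T)*\varphi_\delta$ and $(G*\varphi_\delta)(G*\varphi_\delta)^T$ both tend to $GG^T$ uniformly on $C$, the smooth map $G*\varphi_\delta$ satisfies (7) on $C$ with constant $3\kappa/4$ when $\delta$ is small. Any polynomial map $P$ close enough to it in $C^1$ norm satisfies (7) with constant $\kappa/2$.

Let $d$ be the diameter of $C$, and choose $\beta>0$ such that $\beta+\Lambda\beta^2d^2<\kappa/2$. Let $x$ and $y=x+\ell h$ be points of $C$, with $\|h\|=1$ and $\ell>0$, and suppose that $P(x)^Th\ge0$. The function $u(t)=P(x+th)^Th$ satisfies $u(0)\ge0$ and $u'\ge\kappa/2-\Lambda u^2$. Hence $u'(t)>\beta$ whenever $u(t)=\beta t$, and so $u(t)\ge\beta t$ on $[0,\ell]$. This gives $P(y)^T(y-x)\ge\beta\|y-x\|^2$. Being Lipschitz on $C$, the map $P$ is also pseudo-co-coercive. □

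We can now prove the main result.

**Theorem 2.** *Let $F$ be pseudomonotone on $C$ and satisfy Assumption 1. For every $\varepsilon>0$, there is a polynomial map $P$ with $\|P-F\|_\infty\le\varepsilon$ that is strongly pseudomonotone and pseudo-co-coercive on $C$. It can be chosen to satisfy (7) on $C$ for some $\kappa,\Lambda>0$.*

**Proof.** We shall glue $a_\delta$ to a radial field across a thin shell around $T$. The gluing destroys pseudomonotonicity in the shell, and a radial map that compresses the shell will restore it. The construction involves five small positive parameters $r,\eta,\sigma,\delta,\theta_0$, chosen in this order.

*Step 1 (gluing).* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ up to $1+\sigma^2/2$ and to $1$ from $1+\sigma^2$ on. We call the set $\{1+\sigma^2/2\le\gamma\le1+\sigma^2\}$ the *shell*. On $C_{2\rho}\setminus\{0\}$, define
$$p(z)=\chi(\gamma(z))\frac{a_\delta(z)}{a_\delta(z)^Tz}+\big(1-\chi(\gamma(z))\big)\frac z{\|z\|^2}.$$
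Let $Z=\{z\in C_{2\rho}:\gamma(z)\ge1+\sigma^2/2\}$. For small $\delta$ we have $a_\delta(z)^Tz\ge r/2$ on $Z$. Hence $p$ is locally Lipschitz, and
$$p(z)^Tz=1,\qquad \|p(z)\|\,\|z\|\le M_3:=2R/r. \tag{8}$$
Since $a_\delta\to a$ uniformly on $Z$, (6) gives, for small $\delta$,
$$\|\nabla\gamma-\gamma p\|^2\le2M_2(\gamma-1)\qquad\text{where }\gamma\ge1+\sigma^2. \tag{9}$$
For almost every $z$ and every $h\perp p(z)$, we have
$$h^TDp(z)h\ge\begin{cases}-\tau\|h\|^2&\text{off the shell,}\\ -L\|h\|^2&\text{on the shell.}\end{cases} \tag{10}$$
Here $L$ is a Lipschitz bound depending on $r,\sigma,\delta$, while $\tau>0$ can be made arbitrarily small by the choice of $\delta$. Indeed, the left-hand side equals $\|h\|^2/\|z\|^2$ on the inner side of the shell. On the outer side it equals $h^TDa_\delta(z)h/(a_\delta(z)^Tz)$, and Lemma 2 applies.

*Step 2 (the radial map).* Let $\theta:[0,\infty)\to[\theta_0,1]$ be the continuous function that is

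- equal to $1$ on $[0,1]$ and on $[1+\sigma,\infty)$;
- affine on $[1,1+\sigma^2/2]$;
- equal to $\theta_0$ on $[1+\sigma^2/2,1+\sigma^2]$;
- affine in $\ln(t-1)$ on $[1+\sigma^2,1+\sigma]$.

Its derivative is positive only on the last interval, where
$$(t-1)\,\theta'(t)\le1/\ln(1/\sigma). \tag{11}$$
Define
$$\lambda(t)=\int_t^\infty\frac{1-\theta(s)}{s^2}\,ds\in[0,\sigma],\qquad\psi(t)=1-t\lambda(t).$$
Direct differentiation gives
$$\psi-t\psi'=\theta,\qquad\psi'\ge-\sigma,\qquad\psi''=-\theta'/t. \tag{12}$$
Moreover, $1-2\sigma\le\psi\le1$, and $\psi=1$ on $[1+\sigma,\infty)$. Set
$$N(z)=\psi(\gamma(z))+\eta\|z\|,\qquad w=\Psi(z)=z/N(z).$$
By homogeneity and (12), $N-\nabla N^Tz=\theta(\gamma)>0$. Hence $\Psi$ is strictly increasing along each ray, and its Jacobian determinant is $\theta(\gamma)/N^{n+1}$. Near the origin, $N-1$ is positively homogeneous of degree one, so that $D\Psi=I+O(\|z\|)$. Thus $\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^n$ onto the open ball of radius $1/\eta$.

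For $w\in C_\rho$ and $z=\Psi^{-1}(w)$, we have $\|z\|=\psi(\gamma(z))\|w\|/(1-\eta\|w\|)$. It follows that $\|z-w\|=O(\eta+\sigma)$, uniformly in $\theta_0$, and we may assume that $z\in C_{2\rho}$. Define
$$v(z)=\nabla N(z)+\theta(\gamma(z))\,p(z),\qquad V(w)=\|w\|^2v(z),\qquad V(0)=0 .$$
By (8), $v(z)^Tw=1$, and hence $\|V(w)\|\ge\|w\|$.

*Step 3 (the first-order condition).* Let $z\ne0$ be a point at which $\nabla\gamma$, $p$ and $\theta(\gamma)$ are differentiable and the bounds of Lemma 3 and (10) hold. Almost every point is of this kind. For $h\in\mathbb R^n$, set
$$k=D\Psi(z)h=\frac{h-(\nabla N^Th)\,w}{N},\qquad\dot v=Dv(z)h .$$
Then $v^Tk=\theta\,p^Th/N$, so that $k\perp v$ if and only if $h\perp p$. Assume that this is the case. Differentiating the identity $v^Tw=1$ gives $\dot v^Tw=0$, whence $N\dot v^Tk=\dot v^Th$. Let $h_\perp$ be the component of $h$ orthogonal to $z$. Using $p^Th=0$ and (12), we find
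$$N\dot v^Tk=\eta\frac{\|h_\perp\|^2}{\|z\|}+\psi'\,h^T\nabla^2\gamma\,h-\frac{\theta'}{\gamma}(\nabla\gamma^Th)^2+\theta\,h^TDp\,h. \tag{13}$$

We bound the four terms in turn.

- Since $p^Th=0$, (8) gives $|\hat z^Th|\le M_3\|h_\perp\|$. The first term is thus at least $\eta\|h\|^2/((1+M_3^2)\|z\|)$.
- By (12) and Lemma 3, the second term is at least $-\sigma M_1\|h\|^2/\|z\|$.
- The third term can be negative only where $1+\sigma^2\le\gamma\le1+\sigma$. There, $\nabla\gamma^Th=(\nabla\gamma-\gamma p)^Th$. By (9) and (11), this term is at least $-2M_2\|h\|^2/\ln(1/\sigma)$.
- By (10), the fourth term is at least $-\max\{\tau,\theta_0L\}\|h\|^2$.

The constants $M_1,M_2,M_3$ do not depend on $\eta,\sigma,\delta,\theta_0$, and $L$ does not depend on $\theta_0$. Recall also that $\|z\|\le R$. We can therefore choose $\sigma$, then $\delta$, then $\theta_0$, so that the right-hand side of (13) is at least $\eta\|h\|^2/(2(1+M_3^2)R)$. Since $N$ and $D\Psi$ are bounded on $C_{2\rho}$, there is $\kappa_1>0$ such that, for almost every $w\in C_\rho$,
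$$k^TDV(w)k=\|w\|^2\,\dot v^Tk\ge\kappa_1\|w\|^2\|k\|^2\qquad\forall k\perp V(w). \tag{14}$$

Near the origin we have $V(w)=w/N(z)+\|w\|^2\nabla N(z)$, where $N=1+O(\|z\|)$, $\nabla N=O(1)$ and $\nabla^2N=O(1/\|z\|)$. Hence, almost everywhere there,
$$DV(w)=I+O(\|w\|). \tag{15}$$
In particular, $V$ is Lipschitz on $C_\rho$.

*Step 4 (rescaling).* Let $f$ be Lipschitz on $C_\rho$ with $\|F\|<f\le\|F\|+r$, and set
$$\mu=\frac f{\max\{\|V\|,r/2\}},\qquad G=\mu V .$$
The function $\mu$ is positive and Lipschitz, and $DG=\mu\,DV+V\nabla\mu^T$ almost everywhere. By (15), there is $r_1>0$ such that $DG$ is uniformly positive definite almost everywhere on $C_\rho\cap r_1B$.

On the rest of $C_\rho$, we have $\|G\|\ge m$ for some $m>0$. By (14), there is also $\kappa_2>0$ such that $k^TDG\,k\ge\kappa_2\|k\|^2$ for $k\perp G$. Let $L_G$ be a Lipschitz constant of $G$, and write an arbitrary vector as $h=k+tG/\|G\|$ with $k\perp G$. Then
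$$h^TDG\,h\ge\kappa_2\|k\|^2-2L_G|t|\,\|k\|-L_Gt^2\ge\frac{\kappa_2}2\|k\|^2-\Big(L_G+\frac{2L_G^2}{\kappa_2}\Big)t^2 .$$
Since $t^2\le(G^Th)^2/m^2$, the map $G$ satisfies (7) on $C_\rho$ for suitable $\kappa,\Lambda>0$.

*Step 5 (distance to $F$).* Let $w\in C$ and $z=\Psi^{-1}(w)$. We may assume that $\eta$ and $\sigma$ were chosen so that $\sigma R+\|z-w\|\le r/2$.

If $\gamma(z)\le1+\sigma$, then $w$ is within $2r$ of a point of $S$. This point is interior to $K$, and hence is a zero of $F$. As $\|G\|\le f$, we obtain
$$\|G(w)-F(w)\|\le2\omega(2r)+r .$$

If $\gamma(z)>1+\sigma$, then $\|z\|>r$ and $\|V(w)\|\ge\|w\|\ge r/2$. Hence $G(w)=f(w)\,v(z)/\|v(z)\|$, where $v(z)$ is a positive multiple of $a_\delta(z)+\eta(a_\delta(z)^Tz)\hat z$. For fixed $r$, the difference $v(z)/\|v(z)\|-a(w)$ tends uniformly to zero as $\eta,\sigma,\delta\to0$. By (3),
$$\|G(w)-F(w)\|\le2\omega(r)+r+o(1).$$

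Thus $\|G-F\|_\infty\le\varepsilon/2$ if the parameters are small enough, and Lemma 4 completes the proof. □

**Remark 1.** Let $g_F(x)=\max_{y\in C}F(x)^T(x-y)$ be the primal gap function, and let $d$ be the diameter of $C$. Then $|g_F-g_P|\le d\,\|F-P\|_\infty$. Every Lipschitz pseudomonotone problem on $C$ is therefore approximated, uniformly in its gap function, by problems whose maps satisfy all the hypotheses placed on the map in [7]. This is a structural statement, and we claim no bound on the degree or on the moduli of $P$. For computing a point with small gap, see the polynomial-time method of [2].

**Remark 2.** Condition (7) says that the matrix polynomial $DP+DP^T+2\Lambda PP^T$ is positive definite on $C$. If $C$ is a polytope $\{x:\ell_i(x)\ge0\}$, such a matrix polynomial can be written as $\Sigma_0+\sum_i\ell_i\Sigma_i$, where the $\Sigma_i$ are sum-of-squares matrices [14]. On a polytope, every Lipschitz pseudomonotone map is thus a uniform limit of maps whose pseudomonotonicity can be certified by a semidefinite program.

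## 4. Extensions

The approximation statements do not require $C$ to have interior points. In general, split $F$ into its components parallel and orthogonal to the affine hull of $C$. Only the first enters the products $F(x)^T(y-x)$, and Theorem 1 or 2 applies to it within the affine hull. The second can be approximated by any polynomial map with values orthogonal to the hull. This adds at most a constant multiple of $\|w-w'\|^2$ to $\|G(w)-G(w')\|^2$, so strong pseudomonotonicity and pseudo-co-coercivity are preserved.

Assumption 1 was used only in Lemma 2, and the argument there is unchanged if $F$ is replaced by $F/\|F\|$. Theorem 2 therefore holds for every continuous pseudomonotone map whose direction $F/\|F\|$ has modulus of continuity $o(\sqrt\delta)$ on each compact set where $F\ne0$. Nothing beyond continuity is needed at the zeros of $F$.

Finally, (4) implies that the maps of Theorem 1 are Hölder continuous with exponent $1/2$. Extending Theorem 2 to all continuous pseudomonotone maps is thus equivalent to extending it to this one borderline exponent, which we leave open.
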